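# Sudden Freezing in Random Possibilistic Bases: Graph Colouring and Boolean Constraints with Subcritical Implications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A partially inconsistent possibilistic base supports only the conclusions whose certainty exceeds its inconsistency degree. We study these conclusions for random instances of fixed constraint templates on $n$ variables, with independent uniform weights. The results cover graph colouring with $q\ge3$ colours and hypergraph colouring. They also cover every finite family of Boolean templates without unit implicates or a constant model, below the density at which its binary implications percolate.

With probability close to one, an inconsistent base is of one of two kinds. Either it has a strongest contradiction of bounded size, or it non-trivially refutes a positive fraction of all template instances and has linearly many formulas common to all its strongest contradictions. The certainty of a fixed non-tautological conclusion exceeds the inconsistency degree by only $O(1/n)$ on average. For colouring, we obtain a proof of the sudden collapse observed by Culberson and Gent: just before a random graph ceases to be $q$-colourable, a single edge freezes linearly many vertices to others.

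## 1 INTRODUCTION

Possibilistic logic reasons from classical formulas ranked by certainty. Lang, Dubois and Prade (1991) gave it a semantics under which a contradictory base remains usable. The base has an inconsistency degree, fixed by its strongest contradictions, and a deduction is non-trivial when its valuation exceeds that degree. They warn that such conclusions are brittle, and they list bottleneck optimization among the applications. Benferhat et al. (1993) later stressed that everything below the inconsistency degree is lost. Two questions follow. Does a large inconsistent base typically retain any substantial information? How fragile is what it retains?

This paper answers both questions for a wide class of random bases, defined by conditions (A), (B) and (C) of Section 2.3. Unless the strongest contradiction is a bounded local accident, non-trivial conclusions are abundant. However, almost all of them appear with the last few formulas before the contradiction, and the inconsistency degree depends on each one of linearly many formulas.

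The first question also asks for the order of a phase transition. Monasson et al. (1999) argued, from experiments and statistical mechanics, that the *backbone* of forced variables appears abruptly in hard random problems. Culberson and Gent (2001) found experimentally that one edge typically makes a random 3-colourable graph collapse by a constant fraction, when vertices forced to share a colour are merged. Istrate (2002) conjectured that a Boolean problem has a first-order transition whenever its threshold is not determined by implicates of size at most two. We prove the collapse for every $q\ge3$. We also prove a form of Istrate's conjecture for the backbone of the last consistent set of formulas.

Earlier general results concern weaker notions. Istrate, Boettcher and Percus (2005) prove discontinuity of the *spine* of Bollobás et al. (2001), which collects the consequences of all consistent subsets. For this it suffices that each minimal contradiction be large. We need the consequences of one consistent subset, and the intersection of all minimal contradictions. Molloy (2018) proves freezing within clusters of colourings when $q$ is large, whereas a logical consequence must hold in every colouring.

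The closest work in method concerns the $k$-SAT threshold, whose existence was proved by Carenini (2026) and by OpenAI (2026a). The latter proof, explained by Gamarnik (2026), bounds the number of forced variables, summed over time, by removing a variable and resampling its clauses. OpenAI (2026b) shows that the 3-SAT hitting time has linear variance, and Zakharov (2026) proves threshold existence for not-all-equal SAT. We borrow the resampling idea and claim no novelty for the special case of $k$-SAT.

A clause is refuted only when each of its literals is. General formulas do not decompose in this way, which is also why Lang, Dubois and Prade find no clausal form for possibility-valued formulas. In colouring, no vertex ever has a forced colour. Our main tool, Proposition 1, controls the resulting joint dependencies. It is related in spirit to the pinning lemma of Montanari (2008) and to the sharp threshold arguments of Friedgut (1999).

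Section 2 defines the model. Section 3 gives the results and applies them to colouring. One proof is deferred to the Annex.

## 2 RANDOM POSSIBILISTIC BASES: LANGUAGE AND SEMANTICS

### 2.1 LANGUAGE

Let $V$ be a set of $n$ variables with values in a set $D$ of size $q\ge2$. A *template* is a relation $R\subseteq D^k$, where $k\ge2$. Fix a finite set $\Gamma$ of templates, a distribution $\mu$ on $\Gamma$ with least value $\mu_{\min}>0$, and a density $\tau>0$. A *random formula* is $R(v_1,\dots,v_k)$, where $R$ has law $\mu$ and $(v_1,\dots,v_k)$ is a uniform tuple of distinct variables.

Independent random formulas arrive at the points of a Poisson process of rate 1 on $[0,\tau n]$. A formula arriving at time $t$ gets the necessity valuation $(N\ \,1-t/(\tau n))$. This defines the base $\mathcal F$, whose weights are independent and uniform. Let $F_t$ be the set of classical formulas that have arrived by time $t$, with repetitions counted separately. All constants may depend on $\Gamma,\mu,\tau$.

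### 2.2 SEMANTICS UNDER PARTIAL INCONSISTENCY

We identify $(N\ \alpha)$ with $\alpha$, and complete consistency with degree 0. Let $T$ be the first time at which $F_t$ is inconsistent, or $\infty$ if there is none. By Propositions 1 and 3 of Lang, Dubois and Prade (1991), $\mathrm{Incons}(\mathcal F)=\max(0,1-T/(\tau n))$, and the best valuation $\mathrm{Val}(\mathcal F,\neg\psi)$ is the inconsistency degree of $\mathcal F\cup\{(\psi\ (N\ 1))\}$.

Say that $G$ *refutes* $\psi$ if $G$ is consistent and $G\cup\{\psi\}$ is not. Let $\Delta(\psi)$ be the length of time during which $F_t$ refutes $\psi$. Then
$$\mathrm{Val}(\mathcal F,\neg\psi)-\mathrm{Incons}(\mathcal F)=\Delta(\psi)/(\tau n).$$
We call this the *margin* of $\neg\psi$. A deduction is non-trivial when its margin is positive. Equivalently, $\Delta(\psi)$ is the time that the growing base, together with $(\psi\ (\Pi\ 1))$, spends in the intermediate state of "possible inconsistency".

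Let $h(G)$ be the probability that $G$ refutes a random formula. For inconsistent $G$, call a formula *indispensable* if its removal restores consistency, and let $c(G)$ count such formulas. When $T<\infty$, write $F_{T-}$ for $F_T$ without its last formula. Then:

- $h(F_{T-})$ is the fraction of template instances, weighted by $\mu$, whose negations are non-trivial consequences of $\mathcal F$.
- $c(F_T)$ counts the formulas common to all *smallest maximally inconsistent subsets* of $\mathcal F$, since these subsets are the minimal inconsistent subsets of $F_T$.

### 2.3 CONDITIONS ON THE TEMPLATES

**(A)** In every template, each argument can take each value.

A set of formulas is a *tree* if its variable–formula incidence graph is a tree. By (A), any value of one variable of a tree extends to a solution of the tree.

Call $B\subseteq D$ *soft* if some template has no tuple in $(D\setminus B)^k$. The set $D$ is soft, and by (A) the empty set is not. Let $b$ be the number of soft sets.

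**(B)** For every template $R$, tuple $a\in R$ and position $i$, there are soft sets $B_j\ni a_j$ ($j\ne i$) such that $R$ contains every tuple $a'$ with $a'_i=a_i$ and $a'_j\in B_j$ for all $j\neq i$.

Grow a random tree from a root variable as follows. For each of the $k$ positions, each variable at depth less than $L$ receives a Poisson$(\tau)$ number of formulas in which it occupies that position. Their templates have law $\mu$, and their other variables are new. The *leaves* are the variables at depth $L$. A leaf is *linked* if some pair of values for the root and this leaf does not extend to a solution of the tree. Let $\eta_L$ be the expected number of linked leaves.

**(C)** $\eta_L\to0$ as $L\to\infty$.

*Example 1 (colouring).* Take the single template "not all arguments are equal", with $q\ge3$ or $k\ge3$. Condition (A) is clear, and each set $D\setminus\{d\}$ is soft. For (B), choose $j$ with $a_j\ne a_i$, put $B_j=D\setminus\{a_i\}$, and take $D$ elsewhere. The two ends of a path of two formulas can have any colours, so $\eta_L=0$ for $L\ge2$. Thus (C) holds at every density. ∎

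*Example 2 (Boolean templates).* Let $D=\{0,1\}$. Shorter templates may be padded with dummy arguments. Condition (A) says that there is no unit implicate. Suppose also that neither constant interpretation satisfies all templates. Then both singletons are soft, so (B) holds.

Let $\Lambda_{ad}$ be the $\mu$-expected number of ordered pairs of distinct positions $(i,j)$ for which the template entails $x_i=a\to x_j=d$. Fix the value of the root. By (A), once a variable on a path from the root can take both values, so can all later ones. A linked leaf therefore ends a chain of $L$ implications, and $\eta_L$ is at most the sum of the entries of $(\tau\Lambda)^L$. So (C) holds whenever $\tau\rho(\Lambda)<1$, where $\rho$ is the spectral radius. If there are no binary implicates, it holds at every density. ∎

## 3 NON-TRIVIAL DEDUCTION IN RANDOM BASES

Conditions (A), (B) and (C) are assumed throughout this section.

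### 3.1 PINS AND CONFLICTS

A *pin* is a constraint $v\in B$. Given a fixed list of pins, let $S_t$ be the set of interpretations satisfying $F_t$ and the pins. A variable is *restricted* in a set $S$ of interpretations if $S\ne\emptyset$ and the variable does not take all $q$ values in $S$. Let $X(S)$ be the fraction of restricted variables. Define
$$g_n(u)=\max\int_0^{\tau n'}\mathbb E\,X(S_t)\,dt,$$
where the maximum is over all numbers $n'\in[k,n]$ of variables and all lists of at most $u$ pins.

Fix at most $u$ pins and nonempty sets $B_1,\dots,B_m$. Let $z_1,\dots,z_m$ be independent uniform variables, independent of the base. Then
$$\int_0^{\tau n}\mathbb P\big(S_t\neq\emptyset,\text{ and no member of }S_t\text{ satisfies all pins }z_i\in B_i\big)\,dt\le m\,g_n(u+m).\tag{1}$$
Indeed, add the pins in order. The first one that empties the solution set falls on a variable that is restricted under the earlier pins.

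Now fix a set $S$ of interpretations and a sequence $z_1,\dots,z_m$, possibly with repetitions. A *conflict* is an inclusion-minimal family of pins $(z_i\in B_i)_{i\in J}$, with all $B_i$ soft, that no member of $S$ satisfies. An index is *involved* if it belongs to a conflict. Let $I_m\subseteq[m]=\{1,\dots,m\}$ be the set of involved indices. It is empty when $S=\emptyset$.

Fix $M\ge\max(m,1)$ and put $\gamma=1/(2Mb^M)$. The sequence $z_1,\dots,z_m$ is *hot* for $S$ if there are soft sets $B_1,\dots,B_m,B$ such that:

- the set $S^*$ of members of $S$ satisfying all pins $z_i\in B_i$ is nonempty;
- at least $\gamma n$ variables never take a value of $B$ in $S^*$.

Since $D$ is soft, every extension of a hot sequence is hot.

<u>Proposition 1</u> *Dilution*: Let $j\ge1$, and let $E_j$ be the event that $I_M\subseteq[m]$ and $|I_M|\ge j$.

(i) Suppose $|I_m|\ge j$, and append independent uniform variables $z_{m+1},\dots,z_M$. With probability at least $1/2$, either $E_j$ holds or the extended sequence is hot.

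(ii) If all of $z_1,\dots,z_M$ are independent and uniform, then $\mathbb P(E_j)\le b^m(m/M)^j\,p$. Here $p$ is the probability that $S\ne\emptyset$ and no member of $S$ satisfies all pins $z_i\in B_i$, where $B_1,\dots,B_M$ are independent uniform soft sets.

<u>Proof</u>: (i) Let $m\le i<M$, and suppose that $z_1,\dots,z_i$ is not hot. If $i+1$ belongs to a conflict of $z_1,\dots,z_{i+1}$, the other pins of that conflict leave a nonempty set in which $z_{i+1}$ avoids a soft set. There are at most $b^M$ choices of soft sets, and each allows fewer than $\gamma n$ choices of $z_{i+1}$. So this has probability at most $b^M\gamma=1/(2M)$.

With probability at least $1/2$ it happens at no step whose prefix is not hot. In that case either some prefix is hot, and so is the whole sequence, or no new conflict is created and $I_M=I_m$.

(ii) By symmetry, given $|I_M|=r$, the set $I_M$ is a uniform $r$-subset of $[M]$. For $j\le r\le m$ it lies in $[m]$ with probability $\binom mr/\binom Mr\le(m/M)^j$. Hence
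$$\mathbb P(E_j)\le(m/M)^j\,\mathbb P(1\le|I_M|\le m).$$
On the last event, $S\neq\emptyset$ and there is a conflict with at most $m$ pins. The random soft sets reproduce it with probability at least $b^{-m}$. ∎

<u>Proposition 2</u> *Hot periods are short*: Fix any list of pins and any $z_1,\dots,z_M$. The time $\Theta$ during which this sequence is hot for $S_t$ satisfies $(\mathbb E\,\Theta^2)^{1/2}\le H(M)$, where $H(M)$ depends neither on $n$, nor on the pins, nor on the sequence.

<u>Proof</u>: If $\gamma n<2k$, use $\Theta\le\tau n$. Otherwise fix one of the $b^{M+1}$ choices of soft sets, and wait until it first witnesses hotness. At this stopping time, at least $\gamma n$ variables are confined to $D\setminus B$, and they remain so.

Some template has no tuple in $(D\setminus B)^k$. Its instances on these variables arrive at rate at least $\mu_{\min}(\gamma/2)^k$, and the first one empties $S^*$ for good. So the time for which this choice is a witness is dominated by an exponential variable of that rate. Sum over the choices. ∎

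### 3.2 REMOVING A NEIGHBOURHOOD

Fix $L\ge1$. The *roots* are either one uniform variable or the $k$ variables of a random formula $e$, chosen independently of $\mathcal F$. Two variables are adjacent if they share a formula of $\mathcal F$. Let $W$ be the set of variables at distance less than $L$ from the roots.

Reveal all formulas of $\mathcal F$ that meet $W$, whatever their arrival times. Their variables outside $W$ are the *leaves*. Let $m$ be the number of leaves, and $s$ the total number of revealed formulas and variables, roots included. The neighbourhood is *tree-like* if the revealed formulas form disjoint trees, one for each root.

Write $(n)_k=n(n-1)\cdots(n-k+1)$. The neighbourhood can be generated from independent trees as in Section 2.3, with parameter $\tau n^k/(n)_k\to\tau$. Give their non-root variables independent uniform names in $V$. Proceed breadth-first, expanding each name only once, and discard any formula that repeats a name or contains a name expanded earlier. If all names are distinct, nothing is discarded.

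The sizes of these trees have bounded moments of every order, and two given names coincide with probability at most $1/n$. This gives the following facts, with constants depending on $L$.

**(N1)** All moments of $s$ are bounded. In particular, $\mathbb P(s>n^{1/10})=O(n^{-2})$.

**(N2)** $\mathbb E[s\,;\text{ not tree-like}]=O(1/n)$. Also, $W$ meets a given set of $u$ variables with probability $O(u/n)$.

**(N3)** Count linked leaves only in tree-like neighbourhoods. With one root, their expected number tends to $\eta_L$. With $k$ roots, the expected number of pairs of linked leaves in different trees tends to $\binom k2\eta_L^2$.

The *shape* is all the revealed information, including $e$, except that the leaves are numbered in order of appearance and their names are erased. Condition on a shape with $s\le n^{1/10}$, for large $n$, and put $n'=n-|W|$.

The formulas avoiding $W$ form a random base on $V\setminus W$ whose clock is slowed by the factor $(n')_k/(n)_k$. This factor is $1-o(1)$. It is also at most $n'/n$, so the slowed clock stays in $[0,\tau n']$. Independently of this base, the leaves are uniform distinct variables of $V\setminus W$. Their law is at most $1+o(1)$ times that of independent uniform variables. Together, these two corrections cost a factor of at most 2.

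Fix at most $u$ pins outside $W$. Let $S'_t$ be the set of interpretations of $V\setminus W$ satisfying these pins and the formulas of $F_t$ that avoid $W$. Conflicts among leaves always refer to $S'_t$. Conditionally on the shape, we have three estimates.

**(E1)** A given leaf is restricted in $S'_t$ for expected time at most $2g_n(u)$.

**(E2)** Given values for $r$ of the leaves, the expected time during which $S'_t$ is nonempty but has no member with these values is at most $2r\,g_n(u+r)$.

**(E3)** If $m\le M$, the time during which at least $j$ leaves are involved is at most $Y+Z$, where $Y,Z\ge0$ and
$$\mathbb E\,Y\le4b^m(m/M)^jM\,g_n(u+M),\qquad(\mathbb E\,Z^2)^{1/2}\le4H(M).$$

Here (E1) follows from the definition of $g_n$, and (E2) from (1). For (E3), append $M-m$ independent uniform variables of $V\setminus W$ to the leaves. Let $Y$ be twice the duration of $E_j$, and $Z$ twice the duration of hotness, both averaged over the appended variables. Proposition 1(i) gives the bound $Y+Z$. Proposition 1(ii) and (1) bound $\mathbb E\,Y$, and Proposition 2 with Jensen's inequality bounds $\mathbb E\,Z^2$.

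<u>Proposition 3</u> *Gluing*: Suppose the neighbourhood is tree-like, and let $G$ be a set of revealed formulas. Let $a$ be an assignment of the revealed variables that satisfies $G$ and agrees with some $\sigma\in S'_t$ on the involved leaves. Then some member of $S'_t$, combined with the values of $a$ on $W$, satisfies $G$.

<u>Proof</u>: Each leaf lies in just one revealed formula, and this formula has just one variable in $W$. By (B), there are soft sets $B_z\ni a(z)$ such that $G$ stays satisfied when each leaf $z$ varies within $B_z$. For leaves outside $G$, take $B_z=D$.

If no member of $S'_t$ satisfied all pins $z\in B_z$, these pins would contain a conflict. Its leaves would be involved, so $\sigma$ would satisfy it. This is impossible. ∎

### 3.3 MARGINS AND ABUNDANCE OF CONCLUSIONS

<u>Proposition 4</u> *Margins are small*: Under (A), (B) and (C), there is a constant $C$ such that $g_n(u)\le C(u+1)$ for all $n$ and $u$.

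The proof is in the Annex.

Corollary: There is a constant $C'$ such that every fixed satisfiable formula $\psi$ on $r$ variables, of any form, satisfies
$$\mathbb E\,[\mathrm{Val}(\mathcal F,\neg\psi)-\mathrm{Incons}(\mathcal F)]\le C'r^2/n.$$

<u>Proof</u>: We may assume $r\le n/2$, since margins are at most 1. Pin the variables of $\psi$ one by one to a model of $\psi$. If $F_t$ refutes $\psi$, one of them is restricted under the earlier pins. By symmetry among the unpinned variables, $\mathbb E\,\Delta(\psi)\le2r\,g_n(r)$. ∎

Next we show that rare events contribute little to the margin of a random formula $e$ independent of $\mathcal F$. Let $\Delta_K$ be the time during which $F_t$ refutes $e$ and $F_t\cup\{e\}$ has no inconsistent subset of at most $K$ formulas.

<u>Proposition 5</u>: Under (A), (B) and (C), for every $\varepsilon>0$ there are $K$ and $H$ such that, for all large $n$ and every event $\mathcal A$ determined by $(\mathcal F,e)$,
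$$\mathbb E[\Delta_K\,;\mathcal A]\le\varepsilon+H\sqrt{\mathbb P(\mathcal A)}.$$

<u>Proof</u>: Reveal the neighbourhood of the variables of $e$, with no pins. We choose $L$, a cutoff $m_0$, $K$ and $M\ge m_0$ at the end. Since $\Delta_K\le\tau n$, shapes with $s>n^{1/10}$ contribute $o(1)$ by (N1). The other shapes fall into three cases. Note that $S'_t\ne\emptyset$ whenever $F_t$ is consistent.

*Case (i): the shape is not tree-like.* By (N2), shapes with $s\ge K$ contribute at most $C_L/K$, for a constant $C_L$. If $s<K$, then at any time counted by $\Delta_K$, the revealed formulas of $F_t$ are consistent with $e$. So some assignment of the leaves is missing from $S'_t$. By (E2), this lasts for expected time at most $2q^KK\,g_n(K)=O(1)$. These shapes have probability $O(1/n)$, so they contribute $o(1)$.

*Case (ii): the shape is tree-like and $m>m_0$.* By (A), fix a solution of $e$ and all revealed formulas. When $F_t$ refutes $e$, its leaf values are missing from $S'_t$. By (E2) and Proposition 4, the contribution is at most $2C\,\mathbb E[m(m+1)\,;m>m_0]$.

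*Case (iii): the shape is tree-like and $m\le m_0$.* Suppose $F_t$ refutes $e$. We claim that either at least three leaves are involved, or the involved leaves are two linked leaves in different trees.

If neither holds, we can choose one of the $k$ trees so that at most one involved leaf lies outside it, and that leaf is not linked. Let $\sigma$ be a model of $F_t$, and keep its values on the chosen tree. By (A), give the other roots values that satisfy $e$. Extend these values to solutions of their trees, giving the unlinked involved leaf, if there is one, its value under $\sigma$. Proposition 3, applied to the revealed formulas of $F_t$, yields a model of $F_t\cup\{e\}$. This contradiction proves the claim.

If exactly two leaves are involved, some pair of values for them is missing from $S'_t$. By (E2), (N3) and Proposition 4, pairs of linked leaves contribute at most $12Cq^2\binom k2\eta_L^2+o(1)$.

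For three or more involved leaves, use (E3) with $j=3$, Proposition 4 and the Cauchy–Schwarz inequality. The contribution on $\mathcal A$ is at most
$$4Cb^{m_0}m_0^3\,\frac{M+1}{M^2}+4H(M)\sqrt{\mathbb P(\mathcal A)}.$$

Now choose $L$ by (C), then $m_0$ by (N1), then $K$ and $M$, so that each of the four non-vanishing terms not containing $\mathbb P(\mathcal A)$ is below $\varepsilon/5$. Put $H=4H(M)$. ∎

We can now prove the main result.

<u>Proposition 6</u> *Sudden freezing*: Assume (A), (B) and (C). For every $\varepsilon>0$ there are $K$ and $\delta>0$ such that, for all large $n$, with probability at least $1-\varepsilon$ one of the following holds:

(i) $\mathcal F$ is completely consistent;

(ii) $\mathcal F$ is inconsistent and has a smallest maximally inconsistent subset of at most $K$ formulas;

(iii) $\mathcal F$ is inconsistent, $h(F_{T-})\ge\delta$ and $c(F_T)\ge\delta n$.

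Moreover, $\mathbb E[h(F_{T-\lambda})\,;\lambda\le T<\infty]\le1/\lambda$ for every $\lambda>0$.

<u>Proof</u>: We use the Mecke equation (Last and Penrose, 2017, Theorem 4.1). It states that a Poisson process $\xi$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{x\in\xi}f(x,\xi\setminus\{x\})=\int\mathbb E f(x,\xi)\,\nu(dx)$$
for all measurable $f\ge0$.

Applied to the formula that arrives at time $T$, it gives $\int_0^{\tau n}\mathbb E\,h(F_t)\,dt=\mathbb P(T<\infty)\le1$. The last assertion follows, because $h(F_t)$ is nondecreasing before $T$.

Take $K$ and $H$ from Proposition 5 for $\varepsilon/2$. Let $\mathcal A_1$ be the event that at some time $F_t$ refutes $e$ while $h(F_t)<\delta$. Let $\mathcal A_2$ be the event that at some time $F_t$ refutes $e$ while $c(F_t\cup\{e\})<\delta n$. The same use of the Mecke equation gives
$$\mathbb P(\text{(i), (ii) and (iii) all fail})\le\mathbb E[\Delta_K\,;\mathcal A_1\cup\mathcal A_2].\tag{2}$$

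Given $\mathcal F$, the sets of formulas refuted at different times are nested. The union of those with measure below $\delta$ therefore has measure at most $\delta$. Hence $\mathbb P(\mathcal A_1)\le\delta$.

For $\mathcal A_2$, put $\theta=\min(\tau,1/(2k^2))$. At time $\theta n$ the branching process of Section 3.2 is subcritical. So with probability $1-o(1)$ the variables of $e$ lie in distinct tree components of $F_{\theta n}$. In that case, by (A), no $F_t$ with $t\le\theta n$ refutes $e$.

Let $\mathcal A_2'$ be $\mathcal A_2$ restricted to times $t\ge\theta n$. By the Mecke equation on $[0,\theta n]$, the quantity $\theta n\,\mathbb P(\mathcal A_2')$ is the expected number of formulas of $F_{\theta n}$ that are indispensable in some inconsistent $F_t$ with $t\ge\theta n$ and $c(F_t)<\delta n$. The sets of indispensable formulas decrease after $T$, so this number is below $\delta n$. Therefore $\mathbb P(\mathcal A_2)\le\delta/\theta+o(1)$.

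By Proposition 5, the right side of (2) is at most $\varepsilon/2+H\sqrt{\delta+\delta/\theta+o(1)}$. This is below $\varepsilon$ for small $\delta$ and large $n$. ∎

Corollary: Consider Example 1, or Example 2 without binary implicates. There is $\tau_0$ such that, for every $\tau>\tau_0$ and $\varepsilon>0$, alternative (iii) holds with probability at least $1-\varepsilon$, for some $\delta>0$ and all large $n$.

<u>Proof</u>: Every interpretation gives one value to at least $n/q$ variables, and no constant tuple satisfies all templates. So for large $n$ it violates a random formula with probability at least $\mu_{\min}(2q)^{-k}$. By a union bound over interpretations, there is $\tau_0$ such that the first $\lfloor\tau_0n\rfloor$ formulas are inconsistent with probability $1-o(1)$. This excludes (i).

A connected set of $r$ formulas whose incidence graph has two independent cycles uses at most $(k-1)r-1$ variables. The expected number of such sets with $r\le K$ is $O(1/n)$. To exclude (ii), it remains to see that a connected set with at most one cycle is consistent.

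For graphs and $q\ge3$ this is clear. In the other cases, any values of two arguments extend to a tuple of the template. Remove a formula on the cycle, solve the remaining tree that contains two of its variables, and extend to the removed formula and then to the other trees. ∎

N.B.: Condition (C) cannot be dropped. For uniformly signed 2-clauses, $\rho(\Lambda)=1$. When $\tau>1$, alternatives (i) and (ii) have vanishing probability. So does (iii): the forced literals are bounded in number by the spine, which is monotone and has expected size $O(\epsilon n)$ after $(1+\epsilon)n$ clauses, for small fixed $\epsilon>0$ (Bollobás et al., 2001, Theorem 1.3).

Note also that $\delta$ depends on $\varepsilon$, and that Proposition 6 concerns the last consistent level. It makes no claim about the backbone of optimal MAX-SAT assignments at a fixed density.

### 3.4 ILLUSTRATIVE EXAMPLE: GRAPH COLOURING

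Suppose $n$ objects must be put into $q$ groups, subject to weighted requests that two objects be separated. The inconsistency degree is the least possible weight of the strongest violated request.

With random requests, ignoring repetitions, we obtain the random graph process $G_0\subset G_1\subset\cdots$, which adds one uniform new edge at each step. Let $G_{i^*}$ be its first graph that is not $q$-colourable. In a $q$-colourable graph, two vertices belong to the same *frozen class* if they have the same colour in every proper $q$-colouring.

<u>Proposition 7</u> *Collapse*: For every $q\ge3$ and $\varepsilon>0$ there are $\delta>0$ and an integer $\lambda$ such that, for all large $n$, the following hold with probability at least $1-\varepsilon$.

(i) $G_{i^*-1}$ has a frozen class of at least $\delta n$ vertices.

(ii) $G_{i^*}$ has at least $\delta n$ edges such that deleting any one of them makes it $q$-colourable.

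(iii) One of the last $\lambda$ edges of $G_{i^*-1}$ reduces the number of frozen classes by at least $\delta n$ when it is added.

<u>Proof</u>: Take $\tau=2\tau_0$, and apply the preceding corollary with $\varepsilon/2$ to get a constant $\delta_0$. An edge is refuted exactly when its ends are in the same frozen class. If a fraction $\delta_0$ of all pairs have this property, some class has at least $\delta_0n$ vertices. This gives (i) and (ii) with $\delta_0$.

Let $y(G)$ be the fraction of vertices in frozen classes of size at least two, with $y(G)=0$ if $G$ is not colourable. Reveal the depth-one neighbourhood of a uniform vertex. Suppose some member of $S'_t$ gives colour 1 to all leaves. Then the root can take colour 2 or 3 with all other colours unchanged, so it is alone in its class. By (E2), (N1) and Proposition 4,
$$\int_0^{\tau n}\mathbb E\,y(F_t)\,dt=O(1).$$

Arrival times are independent of the sequence of edges. For $r\le\tau_0n$ and large $n$, the expected time spent with exactly $r$ arrivals is $\mathbb P(\mathrm{Poisson}(\tau n)>r)\ge1/2$. So the sum of $y$ over the first $\lfloor\tau_0n\rfloor$ draws has bounded expectation.

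With probability $1-o(1)$, colourability is lost within these draws and $i^*>\lambda$. The sum is then at least $\lambda\,y(G_{i^*-\lambda})$, because $y$ is nondecreasing while the graph is colourable. By Markov's inequality, for large $\lambda$ we have $y(G_{i^*-\lambda})\le\delta_0/2$ with probability at least $1-\varepsilon/2$.

On both events, the number of classes falls from at least $(1-\delta_0/2)n$ to at most $(1-\delta_0)n+1$ in fewer than $\lambda$ steps. Take $\delta=\delta_0/(3\lambda)$. ∎

## CONCLUSION

Under conditions (A), (B) and (C), and apart from bounded contradictions, possibilistic inference recovers a substantial amount of information from a random inconsistent base. This information is brittle in two precise senses. A fixed non-tautological conclusion lies on average within $O(1/n)$ of the inconsistency degree, and that degree drops when any one of linearly many formulas is withdrawn. The same argument proves that freezing in random graph colouring is sudden for every $q\ge3$.

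Several questions remain open. We do not determine the limiting law of $h(F_{T-})$, or the behaviour of general Boolean templates at the critical density of their implications. Outside the Boolean case, condition (B) is a real restriction: it excludes linear equations modulo 3, for instance.

### Annex: Proposition 4

**Proof**: We use neighbourhoods of one uniform root $x$. Let $\ell$ be the number of linked leaves, taken to be 0 if the neighbourhood is not tree-like. By (C), (N3) and (N1), we can choose $L$, then $m_0\ge1$, then $M\ge m_0$, so that
$$2\,\mathbb E\,\ell\le\frac16,\qquad 2q\,\mathbb E[m(m+1)\,;m>m_0]\le\frac16,\qquad\frac{8b^{m_0}m_0^2}{M}\le\frac16\tag{3}$$
whenever the number of variables is at least a constant $n_0$. Increase $n_0$ so that (E1)–(E3) also apply.

Fix $n$ and put
$$A=\sup_{u\ge0}\frac{g_n(u)}{u+M}.$$
This is finite, because $g_n(u)\le\tau n$. Consider a base with $n_1\le n$ variables and at most $u$ pins. We bound
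$$\int_0^{\tau n_1}\mathbb E\,X(S_t)\,dt,$$
which is the expected time during which $x$ is restricted. If $n_1<n_0$, it is at most $\tau n_0$. Assume from now on that $n_1\ge n_0$.

Call the neighbourhood *bad* if it is not tree-like, or $s>n_1^{1/10}$, or $W$ contains a pinned variable. By (N1) and (N2), this has probability $O((u+1)/n_1)$. Bad neighbourhoods therefore contribute $O(u+1)$.

Condition on a shape that is not bad. If $x$ is restricted in $S_t$, then $S_t\ne\emptyset$, and hence $S'_t\ne\emptyset$.

*Case (i): $m>m_0$.* For each $d\in D$, use (A) to fix a solution of the revealed tree with $x=d$. If $x$ cannot take the value $d$ in $S_t$, the leaf values of this solution are missing from $S'_t$. By (E2), the expected time during which $x$ is restricted is at most
$$2qm\,g_n(u+m)\le2qm(m+1)\,A(u+M).$$

*Case (ii): $m\le m_0$.* Suppose $S'_t$ has a member $\sigma$, and that either no leaf is involved or the only involved leaf is not linked. Then for every $d\in D$ the revealed tree has a solution with $x=d$ that agrees with $\sigma$ on the involved leaves. By Proposition 3, $x$ takes the value $d$ in $S_t$. So $x$ is not restricted.

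A leaf that is the only involved one forms a conflict by itself, so it is restricted in $S'_t$. Thus, whenever $x$ is restricted, either a linked leaf is restricted in $S'_t$ or at least two leaves are involved. By (E1), and (E3) with $j=2$, the expected duration is at most
$$2\ell\,g_n(u)+\frac{4b^{m_0}m_0^2}{M}\,g_n(u+M)+4H(M)\ \le\ \Big(2\ell+\frac{8b^{m_0}m_0^2}{M}\Big)A(u+M)+4H(M).$$

Average over shapes and use (3). For a constant $C_1\ge\tau n_0$ independent of $n$, $n_1$ and the pins, we obtain in all cases
$$\int_0^{\tau n_1}\mathbb E\,X(S_t)\,dt\le\tfrac12A(u+M)+C_1(u+M).$$
Maximizing over $n_1$ and the pins, dividing by $u+M$ and taking the supremum over $u$ gives $A\le A/2+C_1$. Hence $A\le2C_1$, and $g_n(u)\le2C_1M(u+1)$ for all $n$ and $u$. ∎
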